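\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=3cm]{geometry}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}
\numberwithin{equation}{section}
\newtheorem{Theorem}{Theorem}
\newtheorem{Proposition}{Proposition}
\newtheorem{Lemma}{Lemma}
\newtheorem{Corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{Definition}{Definition}
\newtheorem{Assumption}{Assumption}
\newtheorem{Example}{Example}
\newtheorem{Remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\sym}[1]{\mathcal{S}^{#1}}
\newcommand{\psd}[1]{\mathcal{S}_+^{#1}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\Z}{\mathcal{Z}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\val}{\operatorname{val}}
\newcommand{\trace}{\operatorname{trace}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\codim}{\operatorname{codim}}

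\title{\Large Without Slater's condition, a duality gap is the rule:\\
normal forms and dimension counts for semidefinite programs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A semidefinite program (SDP) and its dual have the same optimal value if one of them is strictly feasible. We prove that this classical sufficient condition is almost necessary: among the primal-dual pairs in which both problems are feasible and neither is strictly feasible, almost all have a positive duality gap. This holds for matrices of any order $n$ and any number of variables $3\le m\le N-3$, where $N=n(n+1)/2$, with the single exception $(n,m)=(4,5)$. The main tool is a normal form in which a few inequalities between integers decide, almost surely, whether there is a gap and whether each optimal value is attained.

We also find the exact codimension of each of the main pathologies in the space of all data. It is $1$ for nonattainment and $2$ for weak infeasibility. For an infinite gap it is $3$ plus the distance from $N-m$ to the nearest triangular number below $N$. For a finite positive gap it is an explicit integer, equal to $(\sqrt m+\sqrt{N-m}-\sqrt N)^2+O(n)$. Thus finite gaps are by far the rarest pathology, and yet they are typical once Slater's condition fails on both sides.
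\end{abstract}

\section{Introduction. Main results}\label{sect-intro}

Semidefinite programs (SDPs) share most of the duality theory of linear programs, as long as they satisfy a regularity condition. This paper is about what typically happens when they do not.

We study the primal-dual pair
\begin{equation}\label{P}\tag{$P$}
\sup\ \sum_{i=1}^m c_ix_i\quad s.t.\quad \sum_{i=1}^m x_iA_i\preceq B,
\end{equation}
\begin{equation}\label{D}\tag{$D$}
\inf\ B\bullet Y\quad s.t.\quad A_i\bullet Y=c_i\ \ (i=1,\dots,m),\quad Y\succeq 0.
\end{equation}
Here the $A_i$ and $B$ are symmetric of order $n$, the notation $Y\succeq0$ means that $Y$ is positive semidefinite (psd), and $X\bullet Y=\trace(XY)$. A \emph{slack} is a psd matrix $B-\sum_i x_iA_i$. Problem \eqref{P} is \emph{strictly feasible} if it has a positive definite slack, and \eqref{D} is strictly feasible if it has a positive definite feasible solution.

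When both problems are feasible, the \emph{duality gap} $\val(D)-\val(P)$ is finite and nonnegative. It is zero under Slater's condition, that is, when one of the problems is strictly feasible. So a finite positive gap can occur only in a \emph{weakly feasible pair}: a pair in which both problems are feasible and neither is strictly feasible.

Many weakly feasible pairs have no gap; linear programs are an example. Moreover, the textbook SDPs with a gap are built by hand, with carefully placed zeros. One may thus expect that a gap needs some coincidence beyond the failure of Slater's condition. Our first example suggests otherwise.

\begin{Example}\label{ex1}
Let $n=m=3$ and $A_1=\diag(1,0,0)$. Let $A_2$ and $A_3$ have a zero in position $(3,3)$, and independent Gaussian entries elsewhere on and above the diagonal. Choose any positive definite $\bar B,\bar C$ of order $2$, and set
$$
B=(b_{ij})=\bar B\oplus 0,\qquad C=(c_{ij})=0\oplus\bar C,\qquad c_i=A_i\bullet C .
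$$
Every slack has a zero last row. With probability one this forces $x_2=x_3=0$, so $\val(P)=0$. In the dual, $y_{11}=0$ makes the first row of $Y$ zero, and with probability one the other two equations determine $y_{22}$ and $y_{23}$. Hence $\val(D)=b_{22}c_{22}>0$. We arranged only that the pair be weakly feasible, and the gap came by itself.
\end{Example}

\begin{Example}\label{ex2}
The SDP
$$
\sup\ x_2-2x_5\quad s.t.\quad
\begin{pmatrix}
1-x_1&-x_2&0&-x_3\\ -x_2&2-x_2&1-x_3&-x_4\\ 0&1-x_3&1+2x_5&-x_5\\ -x_3&-x_4&-x_5&0
\end{pmatrix}\succeq0
$$
behaves even worse. The last row forces $x_3=x_4=x_5=0$, and then the possible values of $x_2$ are those with $x_2<1$. The dual constraints give $y_{11}=0$, $y_{22}=1$, $y_{23}=y_{24}=0$ and $y_{34}=y_{33}-1$, so the dual objective is $2+y_{33}$ with $y_{33}>0$. The optimal values are $1$ and $2$, and neither is attained. We shall see that this behavior, too, survives a random choice of the data.
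\end{Example}

Pataki \cite{Pat17,Pat19} characterized the semidefinite systems for which strong duality fails for some objective. In closing \cite{Pat19} he noted that this theory does not separate a finite positive gap from the milder pathology of nonattainment, and he proposed connecting it to algebraic geometry. We take up both points, and ask: How large is the set of SDPs with each pathology? Which pathology should we expect when Slater's condition fails?

To state the answers, we write
$$
T_k=k(k+1)/2,\qquad N=T_n,\qquad m'=N-m,\qquad z_+=\max(z,0),\qquad z_-=\max(-z,0).
$$

\begin{Assumption}
We have $1\le m\le N-1$, and the $A_i$ are linearly independent.
\end{Assumption}

We identify a pair \eqref{P}--\eqref{D} with its data $(A_1,\dots,A_m,B,c)$, and measure codimension in the space of all data. All sets that we consider are semialgebraic. A property holds for \emph{almost all} elements of such a set if the exceptions form a set of smaller dimension. We let $\W$ be the set of weakly feasible pairs.

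\begin{Theorem}\label{thm-main}
Suppose $3\le m\le N-3$ and $(n,m)\ne(4,5)$. Then almost all weakly feasible pairs have a positive duality gap.

The hypotheses are sharp. If $m\le2$ or $m\ge N-2$, then almost all weakly feasible pairs have zero gap. If $(n,m)=(4,5)$, then both outcomes occur on subsets of $\W$ of full dimension.
\end{Theorem}

Theorem \ref{thm-main} comes from a finer result, which uses reformulations as in \cite{Pat19,PatGap}.

\begin{Definition}\label{def-normal}
We \emph{reformulate} a pair by applying some of the following operations:
\begin{enumerate}
\item replace all $A_i$ by $Q^TA_iQ$ and $B$ by $Q^TBQ$, where $Q$ is invertible;
\item add a linear combination of the $A_i$ to $B$;
\item replace all $(A_i,c_i)$ by $\sum_jM_{ij}(A_j,c_j)$, where $M$ is invertible.
\end{enumerate}
Let $r,s\ge1$ and $t=n-r-s\ge0$, and partition all matrices into blocks of orders $r,t,s$. A pair is in \emph{normal form of type $(r,s)$} if $\trace\,(A_i)_{33}=0$ for all $i$, and
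\begin{equation}\label{normal}
A_1=\begin{pmatrix}I_r&0&0\\0&0&0\\0&0&0\end{pmatrix},\quad
B=\bar B\oplus0_s,\quad c_i=A_i\bullet C\ \text{ with }\ C=0_r\oplus\bar C,
\end{equation}
where $\bar B$ and $\bar C$ are psd. We let $\W_{r,s}$ be the set of pairs that have such a reformulation.
\end{Definition}

Reformulating preserves feasibility, attainment and the gap. Examples \ref{ex1} and \ref{ex2} are in normal form of type $(1,1)$, and Lemma \ref{lem-normal} will show that $\W$ is the union of the sets $\W_{r,s}$.

\begin{Theorem}\label{thm-types}
The following hold on a dense subset of $\W_{r,s}$, and hence for almost all of its elements.
\begin{enumerate}
\item The gap is positive if and only if
\begin{equation}\label{range}
t\ge1,\qquad T_r+rt<m',\qquad T_s+st<m.
\end{equation}
\item The value of \eqref{P} is unattained if and only if $T_r<m'<T_{r+t}$.
\item The value of \eqref{D} is unattained if and only if $T_s<m<T_{s+t}$.
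\end{enumerate}
\end{Theorem}

We call \eqref{range} the \emph{gap range}. The behavior in Example \ref{ex2} is usually presented as an extreme case, but for many sizes it is the typical one.

\begin{Corollary}\label{cor-worst}
Call $(n,m)$ \emph{extreme} if almost all weakly feasible pairs have a positive gap and attain neither optimal value. Then $(7,14)$ is extreme. As $n\to\infty$, the proportion of the $m\in\{1,\dots,N-1\}$ for which $(n,m)$ is extreme tends to $\pi-3=0.1415\ldots$
\end{Corollary}

We next measure the pathologies among \emph{all} SDPs. Recall that \eqref{D} is \emph{weakly infeasible} if it is infeasible, but becomes feasible after an arbitrarily small change of $c$. Define
\begin{equation}\label{kappa}
\kappa(n,m)=3+\min_{r,s\ge1,\ r+s\le n}f(r,s),\qquad
f(r,s)=T_{n-r-s}+(m'-T_{n-s})_++(m-T_{n-r})_+ .
\end{equation}

\begin{Theorem}\label{thm-codim}
Suppose $3\le m\le N-3$. The pairs with each pathology form a set of exactly the following codimension:
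\begin{center}
\begin{tabular}{lll}
{\rm(1)}& $\val(P)$ is finite and unattained & $1$\\
{\rm(2)}& \eqref{D} is weakly infeasible & $2$\\
{\rm(3)}& $\val(P)$ is finite and \eqref{D} is infeasible (infinite gap) & $3+\min_{1\le u\le n-1}|m'-T_u|$\\
{\rm(4)}& the gap is finite and positive & $\kappa(n,m)$.
\end{tabular}
\end{center}
Moreover, $\kappa(n,m)\ge n+2-\sqrt{2n}$, and uniformly in $m$ we have
\begin{equation}\label{asym}
\kappa(n,m)=\bigl(\sqrt m+\sqrt{N-m}-\sqrt N\bigr)^2+O(n).
\end{equation}
\end{Theorem}

For instance, when $n=100$ and $m=2525$, the four codimensions are $1$, $2$, $34$ and $903$. An affine family of such SDPs in general position needs at least $903$ parameters to contain even one finite positive gap.

Theorem \ref{thm-main} concerns the largest pieces of $\W$. Our last theorem shows that when $\min(m,m')$ is much larger than $n$, the gap is also typical on nearly all the smaller pieces.

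\begin{Theorem}\label{thm-comp}
Suppose $3\le m\le N-3$. The types with $t\ge1$, $T_{r+t}\le m'$ and $T_{s+t}\le m$ give distinct irreducible components of the Zariski closure of $\W$. There are $\kappa(n,m)+O(n)$ of them, and on each one almost all weakly feasible pairs have a positive gap. There are at most $3n$ other components.
\end{Theorem}

It has long been known that almost all SDPs are free of pathologies \cite{AHO,PT01,DJS}. The work closest to ours is that of Jiang and Sturmfels \cite{JS}. They proved that the linear maps under which the psd cone has a nonclosed image are Zariski dense in a hypersurface. Its components correspond to complementary ranks in the Pataki range \cite{Pat98,NRS}, which is our case $t=0$. Parts (1) and (2) of Theorem \ref{thm-codim} are easy consequences of that circle of ideas, and we include them for comparison. Generic finite gaps live on the types with $t\ge1$, which this hypersurface does not distinguish.

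On the side of duality gaps, Tun\c{c}el and Wolkowicz \cite{TW} linked gaps to a lack of strict complementarity in the homogeneous problems. They showed that if the maximum ranks there add up to $n-1$, then suitable $B$ and $c$ give a gap. Pataki \cite{PatGap} characterized gaps when $m=2$, and built families with any $m$. Tsuchiya, Louren\c{c}o, Muramatsu and Okuno \cite{TLMO} studied perturbations of gaps when both problems have singularity degree one. Normal forms for weak infeasibility are in \cite{LP,PTou}. These works do not determine how many SDPs have a gap, either among all pairs or among the weakly feasible ones.

Several of our tools are borrowed. The normal form is one step of facial reduction \cite{BW,DW} on each side. Removing a block by moving along a psd recession direction is a device used in \cite{Pat19,LMT}. Counting complementary pairs of matrices is the method of \cite{AHO,NRS}.

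In Section \ref{sect-proofs} we prove Theorems \ref{thm-main} and \ref{thm-types}, Corollary \ref{cor-worst}, and the claims of Theorem \ref{thm-codim} about finite gaps. The argument follows the chain
$$
\text{the type has maximal dimension}\ \Longrightarrow\ \text{it is in the gap range}\ \Longrightarrow\ \text{the gap is almost surely positive},
$$
and we prove the second implication first. Section \ref{sect-other} treats the other pathologies and the components. Section \ref{sect-concl} contains a discussion.

\subsection{Notation and preliminaries}

We write $\sym n$ for the symmetric matrices of order $n$, and $\psd n$ for the psd ones. We use the symmetric form of duality from \cite{NN}. Let $L$ be the span of the $A_i$, and let $C$ be any matrix with $A_i\bullet C=c_i$ for all $i$. Up to a sign and a constant, the two problems are
\begin{equation}\label{symform}
\inf\{\,C\bullet X: X\in(B+L)\cap\psd n\,\}\qquad\text{and}\qquad\inf\{\,B\bullet Y: Y\in(C+L^\perp)\cap\psd n\,\},
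\end{equation}
and the gap is the infimum of $X\bullet Y$ over feasible $X$ and $Y$. Exchanging $(L,B,m)$ with $(L^\perp,C,m')$ exchanges the two problems, so each of our statements has a \emph{mirror} statement.

The triples $(L,B+L,C+L^\perp)$ form a manifold $\M$ of dimension $mm'+N$. The map from the data to $\M$ is a fiber bundle, so it preserves codimension and density, and we may work in $\M$. Operations (2) and (3) of Definition \ref{def-normal} do not move a point of $\M$. Operation (1), a \emph{congruence}, acts by $X\mapsto Q^TXQ$ on the primal side and by $Y\mapsto Q^{-1}YQ^{-T}$ on the dual side.

We need two facts of convex analysis, for which see \cite{DW}. First, if both problems are feasible and one is strictly feasible, then the gap is zero and the other problem attains its value. Also, if \eqref{P} is strictly feasible and bounded, then \eqref{D} is feasible. Second, for a subspace $H\subseteq\sym n$ and $G\in\sym n$,
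\begin{equation}\label{alt}
G+H\text{ has no positive definite element}\iff G\bullet U\le0\text{ for some nonzero psd }U\in H^\perp .
\end{equation}

We also use the basic properties of the dimension of semialgebraic sets \cite[Sections 2.8 and 9.3]{BCR}. Semialgebraic maps do not increase dimension, and injective ones preserve it. The dimensions of base and fiber add. A set has the same dimension as its Zariski closure. Finally, the complement of a dense semialgebraic subset of a nonempty semialgebraic set has smaller dimension than that set.

\section{Proofs and examples}\label{sect-proofs}

\subsection{The normal form}

For a type $(r,s)$ we put
$$
X_0=I_r\oplus0_t\oplus0_s,\qquad Y_0=0_r\oplus0_t\oplus I_s .
$$

\begin{Lemma}\label{lem-normal}
The set $\W$ is the union of the sets $\W_{r,s}$.
\end{Lemma}

\begin{proof}
In a normal form, $B$ is a slack and $C$ is dual feasible. Every slack is orthogonal to $Y_0$, and every dual solution is orthogonal to $X_0$. So the pair is weakly feasible.

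Conversely, take a weakly feasible pair, and choose $B$ to be a slack and $C$ to be dual feasible. By \eqref{alt} there are nonzero psd matrices $X\in L$ and $Y\in L^\perp$ with $C\bullet X=B\bullet Y=0$. Since $X\bullet Y=0$, their ranges are orthogonal. If their ranks are $r$ and $s$, a congruence turns them into $X_0$ and $Y_0$. The last $s$ rows of $B$ and the first $r$ rows of $C$ are then zero, and it remains to make $X_0$ the first element of a basis of $L$.
\end{proof}

We now fix a type and set up notation for the rest of the paper. Let
$$
u=r+t,\qquad v=s+t,\qquad \alpha=T_u-m',\qquad\beta=T_v-m .
$$
Thus $f(r,s)=T_t+\alpha_-+\beta_-$. Since $N=T_r+T_s+T_t+rs+rt+st$, we have the identity
\begin{equation}\label{key}
\alpha+\beta=T_t-rs .
\end{equation}
The gap range is given by $t\ge1$, $\alpha<T_t$ and $\beta<T_t$.

Define the subspaces
$$
E=\sym u\oplus0_s,\qquad E'=\{X\in E:X_{22}=0\},\qquad E''=\sym r\oplus0_v,
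$$
of dimensions $T_u$, $T_u-T_t$ and $T_r$, and their mirror images
$$
F=0_r\oplus\sym v,\qquad F'=\{Y\in F:Y_{22}=0\},\qquad F''=0_u\oplus\sym s .
$$
Let $\LL$ be the set of $m$-dimensional subspaces $L$ with $X_0\in L\subseteq Y_0^\perp$. This is the Grassmannian of $(m-1)$-planes in the $(N-2)$-dimensional space $Y_0^\perp/\R X_0$. Its dimension is $(m-1)(m'-1)$.

\begin{Lemma}\label{lem-generic}
Let $H$ be a subspace with $X_0\in H\subseteq Y_0^\perp$, and let $e=\dim H-m'$. Then
$$
\dim(L\cap H)\ge1+e_+\qquad\text{for all }L\in\LL,
$$
with equality outside a proper algebraic subset of $\LL$. If $e\ge0$, this subset has codimension at least $e+1$.
\end{Lemma}

\begin{proof}
The first two claims are the usual dimension formula in $Y_0^\perp/\R X_0$. If $e\ge0$ and equality fails, then $L$ lies in a hyperplane of $Y_0^\perp$ that contains $H$. These hyperplanes depend on $N-2-\dim H$ parameters, and each imposes $m-1$ conditions on $L$. The difference is $e+1$.
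\end{proof}

We call $L\in\LL$ \emph{generic} if equality holds for $H=E,E',E''$, and the mirror equality $\dim(L^\perp\cap H)=1+(\dim H-m)_+$ holds for $H=F,F',F''$.

\subsection{From the normal form to the gap}

We first show that the gap depends only on the middle blocks. For a pair in normal form, define
$$
L_P=\{X_{22}:X\in L\cap E\},\qquad L_D=\{Y_{22}:Y\in L^\perp\cap F\},
$$
$$
K_P=(B_{22}+L_P)\cap\psd t,\qquad K_D=(C_{22}+L_D)\cap\psd t .
$$

\begin{Lemma}\label{lem-core}
Suppose $\bar B$ and $\bar C$ are positive definite. Then $L_P\perp L_D$. The middle blocks of the slacks form a dense subset of $K_P$, and those of the dual solutions form a dense subset of $K_D$. The gap equals
\begin{equation}\label{gapformula}
\min\{\,U\bullet U':U\in K_P,\ U'\in K_D\,\}.
\end{equation}
\end{Lemma}

\begin{proof}
For $X\in E$ and $Y\in F$ we have $X\bullet Y=X_{22}\bullet Y_{22}$. This gives $L_P\perp L_D$.

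A slack is orthogonal to $Y_0$, so it lies in $E$, and its middle block lies in $K_P$. Conversely, let $U\in K_P$ be positive definite, and choose $X\in B+(L\cap E)$ with $X_{22}=U$. By a Schur complement, $X+\nu X_0$ is a slack for large $\nu$. Such $U$ are dense in $K_P$, because $B_{22}$ is positive definite. The mirror argument applies to $K_D$.

Hence the gap is the infimum in \eqref{gapformula}. As $L_P\perp L_D$, on $K_P\times K_D$ we have
$$
U\bullet U'=C_{22}\bullet U+B_{22}\bullet U'-B_{22}\bullet C_{22}.
$$
This function has compact sublevel sets, so the infimum is attained.
\end{proof}

Problem \eqref{gapformula} looks like a strictly feasible primal-dual pair of order $t$. The only difference is that $L_P$ and $L_D$, although orthogonal, need not be orthogonal \emph{complements}. This leads to a zero-one law, valid for arbitrary constraint matrices.

\begin{Proposition}\label{prop-01}
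Fix any $L\in\LL$, and let $\bar B$ and $\bar C$ range over the positive definite matrices.
\begin{enumerate}
\item If $L_P+L_D=\sym t$, then the gap is always zero.
\item Otherwise, the gap is positive for almost all $(\bar B,\bar C)$.
\end{enumerate}
The second case holds if and only if some linear combination of the $A_i$ has the form
\begin{equation}\label{Vform}
V=\begin{pmatrix}V_{11}&V_{12}&V_{13}\\V_{12}^T&V_{22}&0\\V_{13}^T&0&0\end{pmatrix}\qquad\text{with }V_{22}\notin L_P .
\end{equation}
\end{Proposition}

\begin{proof}
In the first case $L_D=L_P^\perp$. Then \eqref{gapformula} is the gap of a strictly feasible pair (or $t=0$), so it is zero.

For the second case let $\mathcal N=\{(U,U')\in\psd t\times\psd t:U\bullet U'=0\}$. The map $(U,U')\mapsto U-U'$ is a bijection from $\mathcal N$ to $\sym t$, so $\dim\mathcal N=T_t$. If the gap is zero, then by Lemma \ref{lem-core}
$$
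(B_{22},C_{22})\in\mathcal N+(L_P\times L_D).
$$
The set on the right has dimension at most $T_t+\dim L_P+\dim L_D<2T_t$. So almost all $(B_{22},C_{22})$ avoid it.

Finally, $U\in\sym t$ is orthogonal to $L_D$ exactly when $0\oplus U\oplus0\in(L^\perp\cap F)^\perp=L+F^\perp$. This says that $U=V_{22}$ for some $V\in L$ with $V_{23}=0$ and $V_{33}=0$. Thus \eqref{Vform} expresses that $L_D^\perp\ne L_P$.
\end{proof}

\begin{Example}[Example \ref{ex2} continued]
Here $t=2$ and $C=\diag(0,1,1,1)$. The spaces $L_P$ and $L_D$ are spanned by $\diag(1,0)$ and $\diag(0,1)$, so they miss the off-diagonal direction. We can take $V=A_3$ in \eqref{Vform}. The minimizers in \eqref{gapformula} are $U=\bigl(\begin{smallmatrix}1&1\\1&1\end{smallmatrix}\bigr)$ and $U'=\diag(1,0)$, whose inner product is the gap $1$.
\end{Example}

\begin{proof}[Proof of Theorem \ref{thm-types}]
We fix a generic $L\in\LL$, and prove the claims for almost all positive definite $(\bar B,\bar C)$. This suffices, since these normal forms are dense among all normal forms of type $(r,s)$. Their reformulations are then dense in $\W_{r,s}$.

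By genericity, $\dim L_P=\dim(L\cap E)-\dim(L\cap E')=\alpha_+-(\alpha-T_t)_+$. Together with the mirror formula, this gives
$$
\dim L_P=\min(\alpha_+,T_t),\qquad\dim L_D=\min(\beta_+,T_t).
$$

\emph{The gap.} Outside the gap range, $L_P$ or $L_D$ is all of $\sym t$, so the gap is zero. Inside the gap range we claim $\alpha_++\beta_+<T_t$. This is clear if $\alpha\le0$ or $\beta\le0$, and otherwise it follows from \eqref{key}. So Proposition \ref{prop-01} gives a positive gap for almost all $(\bar B,\bar C)$.

\emph{Attainment.} By symmetry it is enough to treat \eqref{P}. By Lemma \ref{lem-core}, a slack is optimal exactly when its middle block minimizes $C_{22}\bullet U$ over $K_P$. There are four cases.

If $m'\ge T_u$, then $L_P=\{0\}$, so every slack is optimal.

If $m'\le T_r$, then $L+E''=Y_0^\perp$ by genericity. So $B+L$ meets $E''$. After adding a multiple of $X_0$ we obtain a slack with a zero middle block, which is optimal.

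If $T_r<m'<T_u$ and $\alpha\ge T_t$, then $K_P=\psd t$. An optimal slack has a zero middle block, so it lies in $E''$, and $B\in L+E''$. But $\dim(L+E'')=m+T_r-1<N-1=\dim(L+E)$. So almost all $B\in E$ lie outside $L+E''$.

The last case is $0<\alpha<T_t$. Now $L_P\ne\{0\}$ and $L\cap E'=\R X_0$. Fix $B_{22}$. The minimum of $C_{22}\bullet U$ over $K_P$ is a concave function of $C_{22}$, and every minimizer is a supergradient. By \cite[Theorem 25.5]{Roc} this function is differentiable almost everywhere, so for almost all $C_{22}$ the minimizer $U^*$ is unique. It is singular, since otherwise the objective would be constant on $B_{22}+L_P$. Choose $H\in L\cap E$ with $B_{22}+H_{22}=U^*$. This $H$ is unique up to adding a multiple of $X_0$, so $H_{12}$ depends only on $L$, $B_{22}$ and $C_{22}$. An optimal slack would have $(1,2)$ block $B_{12}+H_{12}$, and being psd it would satisfy
$$
(B_{12}+H_{12})w=0\qquad\text{for all }w\in\ker U^* .
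$$
This fails for almost all $B_{12}$.
\end{proof}

\subsection{The count}

Let $\C_{r,s}$ be the set of pairs $(X,Y)$ of psd matrices of ranks $r$ and $s$ with $XY=0$, where each matrix is taken up to a positive multiple. The matrix $X$ depends on $N-T_v$ parameters. Given $X$, the matrix $Y$ lives on $\ker X$ and depends on $T_v-T_t$ parameters. Thus
$$
\dim\C_{r,s}=N-T_t-2 .
$$
Congruences act transitively on $\C_{r,s}$. Let $\M_0\subseteq\M$ be the set of points with $L\in\LL$.

Consider a semialgebraic relation between the points of $\M$ and the elements $(X,Y)$ of $\C_{r,s}$. Assume that it is preserved by congruences, and that it implies $X\in L$ and $Y\in L^\perp$. When the relation holds, we call $(X,Y)$ a \emph{witness} of the point. Let $\Z$ be the set of points that have a witness, and $\Z_0\subseteq\M_0$ the set of points that have the witness $(X_0,Y_0)$.

\begin{Lemma}\label{lem-count}
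If $\Z_0$ has codimension at least $k$ in $\M_0$, then $\codim\Z\ge1+T_t+k$. If the points of $\Z_0$ with only one witness have codimension at most $k$ in $\M_0$, then $\codim\Z\le1+T_t+k$.
\end{Lemma}

\begin{proof}
The relation is a subset of $\M\times\C_{r,s}$, and all of its fibers over $\C_{r,s}$ are isomorphic to $\Z_0$. It projects onto $\Z$, and the projection is injective over the points with only one witness. Both claims follow from
$$
\dim\C_{r,s}+\dim\M_0=(N-T_t-2)+(m-1)(m'-1)+N=\dim\M-1-T_t.\qedhere
$$
\end{proof}

We apply this to the relation ``$X\in L$ and $Y\in L^\perp$,'' together with none, one or both of the conditions
$$
\text{(p)}\quad \eqref{P}\text{ is feasible and }B\bullet Y=0,\qquad\qquad
\text{(d)}\quad \eqref{D}\text{ is feasible and }C\bullet X=0.
$$
With both conditions, $\Z=\W_{r,s}$.

\begin{Lemma}\label{lem-dim}
In these four cases, $\codim\Z$ is at least
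\begin{equation}\label{four}
1+T_t,\qquad 2+T_t+\alpha_-,\qquad 2+T_t+\beta_-,\qquad 3+f(r,s),
\end{equation}
respectively. If $\alpha\le0$ and $\beta\le0$, all four bounds are exact. The last one is exact whenever $T_r\le m'$ and $T_s\le m$, and in particular in the gap range.
\end{Lemma}

\begin{proof}
Fix $L\in\LL$ and the witness $(X_0,Y_0)$. Condition (p) says that $B+L$ contains a psd element of $E$. Such cosets form a full dimensional subset of $(E+L)/L$. By Lemma \ref{lem-generic}, this space has dimension at most $T_u-1-\alpha_+=m'-1-\alpha_-$. So (p) has codimension at least $1+\alpha_-$ in $\sym n/L$, with equality for generic $L$. Likewise, (d) has codimension at least $1+\beta_-$, with equality for generic $L$. Lemma \ref{lem-count} now gives the bounds.

For exactness, let $L$ be generic and let $(X,Y)$ be any witness. Since $X\bullet Y_0=X_0\bullet Y=0$, we have $X\in L\cap E$ and $Y\in L^\perp\cap F$. If $\alpha,\beta\le0$, these spaces are $\R X_0$ and $\R Y_0$, so the witness is unique.

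If both (p) and (d) are imposed, we may restrict to positive definite $\bar B$ and $\bar C$ without losing dimension. Then $C\bullet X=B\bullet Y=0$ gives $X\in L\cap E''$ and $Y\in L^\perp\cap F''$. These spaces are $\R X_0$ and $\R Y_0$ when $T_r\le m'$ and $T_s\le m$.
\end{proof}

\subsection{Putting the pieces together}

It remains to locate the types that minimize $f$.

\begin{Lemma}\label{lem-min}
Suppose $3\le m\le N-3$. Every minimizer of $f$ satisfies $t\ge1$, $\alpha\le r$ and $\beta\le s$. If $(n,m)\ne(4,5)$, every minimizer is in the gap range. If $(n,m)=(4,5)$, the minimizers are $(1,1)$, $(2,1)$ and $(1,2)$, and only the first is in the gap range.
\end{Lemma}

\begin{proof}
Let $(r,s)$ be a minimizer. If $r\ge2$, lowering $r$ by one changes $f$ by $t+1-\min(\beta_-,v+1)$, and $v>t$. This and its mirror give
\begin{equation}\label{move1}
r\ge2\ \Rightarrow\ \beta\ge-(t+1),\qquad\qquad s\ge2\ \Rightarrow\ \alpha\ge-(t+1).
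\end{equation}
If $t\ge1$ and $\alpha>r$, raising $s$ by one changes $f$ by $-t+(u-\alpha)_+<0$. This and its mirror give
\begin{equation}\label{move2}
t\ge1\ \Rightarrow\ \alpha\le r\ \text{ and }\ \beta\le s .
\end{equation}

Suppose $t=0$, and note that $n\ge3$. If $r=1$, then $s\ge2$ and $\alpha=1-m'\le-2$, contrary to \eqref{move1}. The case $s=1$ is symmetric. If $r,s\ge2$, then \eqref{move1} gives $\alpha+\beta\ge-2$, while \eqref{key} gives $\alpha+\beta\le-4$. Thus $t\ge1$.

Now suppose that $(r,s)$ is not in the gap range. By symmetry we may assume $\alpha\ge T_t$. Then $\beta\le-rs$ by \eqref{key}, and $T_t\le\alpha\le r$ by \eqref{move2}. If $r=1$, then $t=\alpha=1$ and $m'=T_2-1=2$, which is excluded. So $r\ge2$, and \eqref{move1} yields
$$
T_t\le\alpha\le r\le rs\le-\beta\le t+1 .
$$
Hence $t\le2$. If $t=2$, then $(r,s)=(3,1)$ and $\beta=-3$, so $(n,m)=(6,9)$. But there $f(3,1)=6>5=f(2,2)$. If $t=1$, then $(r,s)=(2,1)$ and $\beta=-2$, so $(n,m)=(4,5)$. In that case $f$ equals $3$ on the three listed types, and $4$ on the three types with $t=0$.
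\end{proof}

\begin{proof}[Proof of Theorem \ref{thm-main} and of Theorem \ref{thm-codim}(4)]
Suppose $3\le m\le N-3$, and write $\kappa=\kappa(n,m)$. By Lemma \ref{lem-dim}, every $\W_{r,s}$ has codimension at least $\kappa$, and the codimension is larger unless $(r,s)$ minimizes $f$. By Lemma \ref{lem-min}, every minimizer satisfies $T_r\le m'$ and $T_s\le m$, so it gives codimension exactly $\kappa$. Hence $\codim\W=\kappa$, and the minimizers are precisely the types of full dimension in $\W$.

At least one minimizer is in the gap range. So by Theorem \ref{thm-types}, the pairs with a finite positive gap have codimension $\kappa$. If $(n,m)\ne(4,5)$, all minimizers are in the gap range, so the pairs in $\W$ with zero gap have codimension more than $\kappa$. If $(n,m)=(4,5)$, the type $(2,1)$ gives a set of codimension $\kappa$ on which the gap is zero.

Finally, \eqref{range} implies $m\ge3$ and $m'\ge3$. So for the remaining $m$, almost all pairs of every type have zero gap.
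\end{proof}

\begin{proof}[Proof of the estimates in Theorem \ref{thm-codim}]
We have $f\ge T_t$, and by \eqref{key} also $f\ge rs\ge n-t-1$. We use the first bound if $t\ge\sqrt{2n}$ and the second one otherwise. This gives $\kappa\ge n+2-\sqrt{2n}$.

Extend $T_z=z(z+1)/2$ to real $z\ge0$, and define $\xi,\eta\in(0,n)$ by $T_\xi=m'$ and $T_\eta=m$. We shall use the following observation again later:
\begin{equation}\label{t0}
\text{if } r=\lfloor\xi\rfloor\text{ and }s=n-r,\text{ then }r,s\ge1,\quad T_r\le m',\quad T_s<m .
\end{equation}
The last inequality is clear if $s=1$. If $s\ge2$, then $m'\le T_r+r$ gives $m\ge T_s+rs-r>T_s$. In particular, $\lfloor\xi\rfloor+\lfloor\eta\rfloor\ge n$.

Let $\tau=\xi+\eta-n$, and view $f=T_{u+v-n}+(m'-T_u)_++(m-T_v)_+$ as a function of real $u,v\le n$ with $u+v\ge n$. For $u<\xi$ its derivative in $u$ is $v-n\le0$, and symmetrically in $v$. So raising $u$ to $\max(u,\xi)$ and $v$ to $\max(v,\eta)$ does not increase $f$. Hence $f\ge T_\tau$. At $(u,v)=(\lfloor\xi\rfloor,\lfloor\eta\rfloor)$ we have $f\le T_\tau+2n$. Since $\tau=\sqrt{2m}+\sqrt{2m'}-\sqrt{2N}+O(1)$, we obtain \eqref{asym}.
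\end{proof}

\begin{proof}[Proof of Corollary \ref{cor-worst}]
Suppose $3\le m\le N-3$ and $(n,m)\ne(4,5)$. By Theorem \ref{thm-types} and the proof of Theorem \ref{thm-main}, $(n,m)$ is extreme exactly when every minimizer of $f$ has $\alpha>0$ and $\beta>0$.

Assume that $u_0=\lceil\xi\rceil$ and $v_0=\lceil\eta\rceil$ are less than $n$, and give the subscript $0$ to the quantities of the corresponding type. A minimizer has $\alpha\le r<u$, so $u\le u_0$, and it can have $\alpha>0$ only if $u=u_0$. The same holds for $v$. In the region $u\le u_0$, $v\le v_0$, lowering $u$ by one changes $f$ by $r-\alpha_+$, and lowering $v$ by one changes it by $s-\beta_+$. Also, $r\ge r_0$, $s\ge s_0$, $\alpha_+\le\alpha_0$ and $\beta_+\le\beta_0$ there. It follows that $(n,m)$ is extreme exactly when
\begin{equation}\label{extreme}
0<\alpha_0<r_0\qquad\text{and}\qquad0<\beta_0<s_0 .
\end{equation}
For $(n,m)=(7,14)$ we have $u_0=v_0=5$, $r_0=s_0=2$ and $\alpha_0=\beta_0=1$, so \eqref{extreme} holds.

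Now let $n\to\infty$, with $\mu=m/N=\sin^2\theta$ in a fixed interval $[a,b]\subset(0,1)$. Then
$$
\xi=\sqrt{2N(1-\mu)}-\tfrac12+O(1/n),\qquad \eta=\sqrt{2N\mu}-\tfrac12+O(1/n).
$$
Since $\alpha_0=(u_0-\xi)(u_0+\xi+1)/2$ and $r_0=n-v_0$, condition \eqref{extreme} becomes
$$
0<\lceil\xi\rceil-\xi<\frac{1-\sin\theta}{\cos\theta}+O(1/n),\qquad
0<\lceil\eta\rceil-\eta<\frac{1-\cos\theta}{\sin\theta}+O(1/n).
$$

We claim that $(\xi,\eta)$ becomes equidistributed modulo $1$ on every such interval. Take integers $(j,k)\ne(0,0)$. The phase $j\xi+k\eta$ changes by $O(1/n)$ when $m$ changes by one. So, up to a sign and an error $O(1/n)$, the sum $\frac1N\sum_m e^{2\pi i(j\xi+k\eta)}$ equals
$$
\int_a^b\exp\Bigl(2\pi i\sqrt{2N}\,\bigl(j\sqrt{1-\mu}+k\sqrt\mu\bigr)\Bigr)\,d\mu .
$$
The phase has at most one critical point, so the integral tends to zero by the Riemann--Lebesgue lemma. Weyl's criterion proves the claim. Partitioning $(0,1)$ into short intervals, we find that the limiting proportion is
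$$
\int_0^{\pi/2}\frac{1-\sin\theta}{\cos\theta}\cdot\frac{1-\cos\theta}{\sin\theta}\cdot2\sin\theta\cos\theta\,d\theta=\pi-3.\qedhere
$$
\end{proof}

\begin{Remark}
For $n\ge3$ and $m\in\{2,N-2\}$, finite positive gaps have codimension $n+3$. By symmetry let $m=2$. If $s\ge2$, then $\alpha_-\ge2n-3$. If $s=1$, then $\alpha_-=n-2$ and $T_t+\beta_-\ge1$. So $f\ge n-1$, and as no type is in the gap range, the codimension is at least $n+3$.

For the reverse inequality, take the type $(n-2,1)$ and require that the $(n-1,n)$ entry of $A_2$ vanish. This is one condition on $L$. For almost all such $L$ we have $L\cap E=\R X_0$, and $V=A_2$ satisfies \eqref{Vform}. Conditions (p) and (d) have codimensions $n-1$ and $1$, and the witness is unique when $\bar B$ and $\bar C$ are positive definite. Lemma \ref{lem-count} then gives codimension at most $n+3$.
\end{Remark}

\section{How are the pathological SDPs distributed?}\label{sect-other}

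In this section we finish the proof of Theorem \ref{thm-codim} and prove Theorem \ref{thm-comp}. We call the type defined in \eqref{t0} the \emph{basic type}. It has $t=0$, $\alpha\le0$ and $\beta<0$. For generic $L$ of this type, the psd matrices in $L$ and $L^\perp$ are just the nonnegative multiples of $X_0$ and $Y_0$, so witnesses are unique.

\subsection{Nonattainment and weak infeasibility}

Let $K=\{(A_i\bullet Y)_{i=1}^m:Y\succeq0\}$. The interior of $K$ consists of the $c$ for which \eqref{D} is strictly feasible. Its closure is the dual cone of $\{x:\sum_ix_iA_i\succeq0\}$.

\begin{proof}[Proof of Theorem \ref{thm-codim}(1)]
If $\val(P)$ is finite and unattained, then $c$ is on the boundary of $K$. So the codimension is at least $1$.

For the converse, let $(r,s)$ be the basic type. Choose complementary psd matrices $X$ and $C$ of ranks $r$ and $s$, with $X$ taken up to scale. Then choose a subspace $L\ni X$, and a coset $B+L$ with $B$ positive definite. These choices have $(N-1)+(m-1)m'+m'=\dim\M-1$ parameters.

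After a congruence, $X=X_0$. Since $T_r\le m'$ and $T_s<m$, almost all $L\ni X_0$ satisfy $L\cap E=\R X_0$ and $L^\perp\cap F=\{0\}$. Then $C$ is the only dual solution, and $X_0$ is, up to scale, the only nonzero psd matrix in $L$ orthogonal to it. So the point of $\M$ determines our choices, and we obtain a set of codimension $1$.

On this set \eqref{P} is strictly feasible, so the gap is zero. An optimal slack would thus be orthogonal to $C$, and lie in $E$. As $\dim(L+E)=m+T_r-1<N$, almost all $B$ have no such slack.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm-codim}(2)]
The cone $K$ is closed unless both $L$ and $L^\perp$ contain a nonzero psd matrix. By the first bound in \eqref{four}, such $L$ have codimension at least $1$. Weak infeasibility also puts $c$ on the boundary of $K$, so the codimension is at least $2$.

Now take a generic $L$ of the basic type, with $A_1=X_0$. The closure of $K$ is the half-space $c_1\ge0$. The $c\in K$ with $c_1=0$ have codimension $1+\beta_-\ge2$. So almost all $c$ with $c_1=0$ make \eqref{D} weakly infeasible. Lemma \ref{lem-count} gives codimension at most $2$.
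\end{proof}

\subsection{Infinite gaps}

\begin{proof}[Proof of Theorem \ref{thm-codim}(3)]
Let $\delta=\min_{1\le u\le n-1}|m'-T_u|$.

\emph{Lower bound.} Suppose $\val(P)$ is finite and \eqref{D} is infeasible. Then neither problem is strictly feasible. By \eqref{alt} there are nonzero psd $X\in L$ and $Y\in L^\perp$ with $C\bullet X\le0$ and $B\bullet Y\le0$. Equality holds in the first inequality because \eqref{P} is bounded, and in the second because \eqref{P} is feasible. We call such an $(X,Y)$ a witness of the infinite gap, and treat each type separately.

By Lemma \ref{lem-count} it is enough to show that $\Z_0$ has codimension at least $2+|\alpha|-T_t$ in $\M_0$, since $|\alpha|\ge\delta$. Condition (p) and the equation $C\bullet X_0=0$ already have codimension at least $2+\alpha_-$. This suffices if $\alpha\le T_t$.

So let $e=\alpha-T_t>0$; we need $e$ further conditions. Note that $e=\dim E'-m'$. By Lemma \ref{lem-generic}, the $L$ with $\dim(L\cap E')>1+e$ have codimension more than $e$, which is enough for them. Every other $L$ has $\dim(L\cap E')=1+e$ and $\dim(L\cap E)\ge1+\alpha$, so $L_P=\sym t$. Hence there is $X\in(B+L)\cap E$ with $X_{22}=I_t$. For any $H\in L\cap E'$ and $\lambda\in\R$, the matrix $X+\lambda H+\nu X_0$ is a slack for large $\nu$. As \eqref{P} is bounded, $C\bullet H=0$. Thus $C$ is orthogonal to all of $L\cap E'$, which gives the $e$ further conditions.

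\emph{Upper bound.} Let $u$ attain $\delta$. Suppose first that $T_u\le m'$. Then $u=\lfloor\xi\rfloor$, and the basic type has $\alpha_-=\delta$. Take a generic $L$ of this type, any $B$ that satisfies (p), and any $c$ with $c_1=0$. All slacks differ by multiples of $X_0$, so the primal objective is constant. As we saw above, \eqref{D} is infeasible for almost all such $c$. Lemma \ref{lem-count} gives codimension at most $1+(1+\delta)+1$.

Suppose next that $T_u>m'$. Then $u\ge2$ and $T_{u-1}<m'$. Take the type with $r=u-1$ and $t=1$. It has $\alpha=\delta\ge1$ and $\beta=1-rs-\delta<0$. For generic $L$, the spaces $L\cap E$ and $L\cap E'$ have dimensions $1+\delta$ and $\delta$. Choose any $B$ that satisfies (p), and choose $c$ so that for some $\gamma>0$
$$
C\bullet H=\gamma H_{22}\qquad\text{for all }H\in L\cap E .
$$
These $c$ form an open half of a subspace of codimension $\delta$. Since slacks have $X_{22}\ge0$, problem \eqref{P} is bounded. The $c$ that satisfy (d) have codimension $1+\beta_-=rs+\delta>\delta$, so \eqref{D} is infeasible for almost all of our $c$.

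The witness is unique. Indeed, its $Y$ lies in $L^\perp\cap F=\R Y_0$. Its $X$ lies in $L\cap E$ and has $X_{22}=0$, so it lies in $L\cap E''=\R X_0$. Lemma \ref{lem-count} gives codimension at most $1+T_1+1+\delta=3+\delta$.
\end{proof}

\subsection{The components}

\begin{proof}[Proof of Theorem \ref{thm-comp}]
Let $\V_{r,s}$ be the Zariski closure of $\W_{r,s}$ in the space of data. Definition \ref{def-normal} describes $\W_{r,s}$ as the image of a subset with nonempty interior of a vector space, under a polynomial map. Hence $\V_{r,s}$ is irreducible. It also contains the data \eqref{normal} with arbitrary symmetric $\bar B$ and $\bar C$, and all their reformulations. By Lemma \ref{lem-normal}, the components are the maximal sets among the $\V_{r,s}$.

Suppose that the type $(r,s)$ has $\alpha,\beta\le0$, and that $\V_{r,s}\subseteq\V_{r',s'}$. We mark the quantities of the second type with primes. Forget $B$, or $c$, or both, or neither. Under these four projections $\W_{r,s}$ has the same codimensions as the four sets of Lemma \ref{lem-dim}, and the inclusion of Zariski closures persists. The bounds \eqref{four} are exact for $(r,s)$ and valid for $(r',s')$. Therefore
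$$
T_{t'}\le T_t,\quad T_{t'}-\alpha'\le T_t-\alpha,\quad T_{t'}-\beta'\le T_t-\beta,\quad T_{t'}-\alpha'-\beta'\le T_t-\alpha-\beta .
$$
The first inequality says $t'\le t$. The second says $T_r+rt\le T_{r'}+r't'$, so $r\le r'$. Likewise the third gives $s\le s'$. By \eqref{key} the fourth says $r's'\le rs$. So the two types are equal.

Thus these types give distinct components. On each of them, almost all weakly feasible pairs lie in $\W_{r,s}$, since the intersections with the other $\V_{r',s'}$ have smaller dimension. If $t\ge1$, the type is in the gap range and Theorem \ref{thm-types} applies. The number of these types with $t\ge1$ is $T_{t_1}$, where $t_1=\lfloor\xi\rfloor+\lfloor\eta\rfloor-n$. This number is $T_\tau+O(n)=\kappa+O(n)$.

To bound the number of other components, we show
\begin{equation}\label{absorb}
t\ge1\ \text{ and }\ T_{u-1}\ge m'\quad\Longrightarrow\quad\V_{r,s}\subseteq\V_{r,s+1}.
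\end{equation}
Let $Y_\epsilon$ be $Y_0$ with $\epsilon>0$ added in position $(u,u)$. For the type $(r,s+1)$ we have $\alpha\ge0$, so for generic $L$ the space $E+L$ of that type is a hyperplane. By closedness, $\V_{r,s+1}$ therefore contains all data in which $A_1=X_0$, the $A_i$ and $B$ are orthogonal to $Y_\epsilon$, and $c_i=A_i\bullet C$ with $C\in F$. Every normal form of type $(r,s)$ is a limit of such data: replace each $G\in\{A_2,\dots,A_m,B\}$ by $G-\frac1s(G\bullet Y_\epsilon)Y_0$, keep $C$, and let $\epsilon\to0$. This proves \eqref{absorb}.

By \eqref{absorb} and its mirror, every component comes from a type with $t=0$, or from one with $u\le\lceil\xi\rceil$ and $v\le\lceil\eta\rceil$. The types that we have not yet counted have $t=0$, or $u=\lceil\xi\rceil$, or $v=\lceil\eta\rceil$. There are at most $3n$ of them.
\end{proof}

\section{Discussion and conclusion}\label{sect-concl}

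We proved that Slater's condition is, in the sense of dimension, necessary as well as sufficient for a zero duality gap. We also determined exactly how rare each of the main pathologies is. We end with some comments.

\begin{itemize}
\item The source of the gap is the term $rs$ in \eqref{key}. It counts the entries of the corner block $V_{13}$ in \eqref{Vform}, which neither the slacks nor the dual solutions can use. Because of this block, $L_P$ and $L_D$ are too small to be complements. Diagonal matrices have no corner block, which agrees with the absence of gaps in linear programming.

\item The pairs with positive definite $\bar B$ and $\bar C$ are dense in $\W$, and in them one facial reduction step regularizes each side. So almost all SDPs with a finite gap have singularity degree one on both sides when $3\le m\le N-3$, and the results of \cite{TLMO} apply to them.

\item The proof of Theorem \ref{thm-types} gives a simple generator of pathological instances. Take $r=s=1$, and draw the free entries of $A_2,\dots,A_m$ and the positive definite matrices $\bar B,\bar C$ from any joint density. If $n\le m\le T_{n-1}$, the gap is positive with probability one. If $n<m<T_{n-1}$, then with probability one neither value is attained.

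\item Our theorems concern unstructured data with a single semidefinite block. A structured family, such as a class of combinatorial relaxations, may lie entirely in the exceptional set. For such a family Proposition \ref{prop-01} remains available, and it would be interesting to find the analogue of Theorem \ref{thm-main} for a given sparsity pattern.

\item We did not decide exactly which of the remaining $3n$ types give components in Theorem \ref{thm-comp}, nor did we compute the degrees of the components. For $t=0$, the hypersurfaces of \cite{JS} have as their degrees the algebraic degrees of semidefinite programming \cite{NRS}. The types with $t\ge1$ should lead to a natural extension of these numbers.
\end{itemize}

\end{document}
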